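# How Far Apart Can Two Similarity-Sensitive Entropies Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Leinster–Cobbold–Reeve framework (LCR) and the Vendi score (VS) each turn a similarity matrix into an effective number of elements. Nguyen et al. proved that VS ≥ LCR at every order $q\ge0$, and at negative orders for full-rank matrices. Here we sharpen that theorem and prove converses to it. We show that VS is bounded below, and for $q>1$ also above, by the LCR of an entrywise power of the matrix. We find the optimal powers and need no rank assumption. We then find the least power of LCR that bounds VS. Finally, for the similarity $e^{-k|x-y|}$ on $\mathbb R^d$, we prove that VS/LCR is bounded over all datasets and all $k$ exactly when $q>d/(d+1)$. For such $q\le1$ we determine the worst ratio within an absolute constant. At the standard order $q=1$ it is $(1+o(1))(2e^\gamma d)^{(d+1)/2}$ as $d\to\infty$, where $\gamma$ is Euler's constant. In the plane it lies between 20 and 35.

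## I. Introduction

A dataset of near-duplicates is less diverse than an equally large dataset of unrelated items. Similarity-sensitive entropies are designed to register this difference. LCR [2, 3] does so through the row sums of a similarity matrix, and VS [4, 5] does so through its eigenvalues.

Nguyen et al. [1] compared the two on 53 datasets and proved that VS is at least LCR. The gap can be substantial: on a planar embedding of MNIST, they report 12.5 effective images by LCR and 95.9 by VS. This raises two questions. Can row sums give a better lower bound on VS? And how large can the gap be? We answer both, first for arbitrary similarity matrices and then for the Euclidean similarity used in those experiments.

## II. Related Work

### A. LCR and VS

A *similarity matrix* $Z$ is an $n\times n$ symmetric positive semi-definite matrix with entries in $[0,1]$ and unit diagonal. Let $p$ be a probability vector with positive entries, and let $I$ be a random index with law $p$. For a positive random variable $U$, write $M_r(U)=(\mathbb EU^r)^{1/r}$, taking limits at $r=0,\pm\infty$. Then

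$$D_q(Z,p)=\frac1{M_{q-1}((Zp)_I)},\qquad \mathrm{VS}_q(Z,p)=\Big(\sum_j\lambda_j^q\Big)^{1/(1-q)}.$$

Here the $\lambda_j$ are the nonzero eigenvalues of $(\sqrt{p_i}Z_{ij}\sqrt{p_j})$, and limits are taken at $q=1,\pm\infty$. We omit the arguments when they are $(Z,p)$. The entrywise power $(Z_{ij}^s)$ is written $Z^{\circ s}$. The quantity $D_q(Z^{\circ s},p)$ is non-decreasing in $s>0$.

### B. Earlier comparisons

The main theorem of [1] states that $\mathrm{VS}_q\ge D_q$ for uniform $p$, provided that $q\ge0$ or $Z$ has full rank. It is the closest result to ours, and we know of no later strengthening. The same paper proves $\mathrm{VS}_1\le(\frac1n\sum_{ij}Z_{ij})D_1$. That factor grows linearly in $n$ when one samples from a fixed distribution.

The identity $\mathrm{VS}_2=D_2(Z^{\circ2},p)$ is the familiar Frobenius-norm formula [6]. Row sums of squared overlaps also appear in Montanaro's bound for distinguishing quantum states [7]. Kolchinsky and Tracey [8] bound mixture entropies by expressions of LCR type, and at $q=1$ our Lemma 4 uses their log-sum argument. Bach [9] compares kernel and Shannon entropies for Lipschitz densities at small bandwidth, using the torus analogue of our smoothing density $\phi^2$. The threshold $d/(d+1)$ is the one suggested by classical eigenvalue estimates for integral operators [10]. Our concern is the comparison with LCR, uniformly over datasets, and the size of its constant.

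### C. Tools

We use the Fourier convention $\hat f(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx$. For operators, $\|\cdot\|_r$ is the Schatten norm. For a probability density $f$, put $N_q(f)=(\int f^q)^{1/(1-q)}$ and $N_1(f)=e^{h(f)}$, where $h(f)=-\int f\log f$.

- **Russo [11, Theorem 1], on a finite measure space.** For $2\le q<\infty$,
$$\sum_j\lambda_j^q\le\sum_ip_i\Big(\sum_jp_jZ_{ij}^{q/(q-1)}\Big)^{q-1}.$$
- **Kato–Seiler–Simon [12, Theorem 4.1].** For $r\ge2$, multiplication by $g_1(x)$ followed by the Fourier multiplier $g_2(\xi)$ has Schatten $r$-norm at most $\|g_1\|_{L^r}\|g_2\|_{L^r}$.
- **Frank–Lieb [13, Theorem 2.1].** Suppose a density operator on $L^2(\mathbb R^d)$ has position density $f$ and frequency density $w$, with $\int f\log_+f$ and $\int w\log_+w$ finite. Then its von Neumann entropy is at most $h(f)+h(w)$.
- **Löwner [14, Chapter V].** For $0<\theta\le1$, the function $x^\theta$ is operator monotone and operator concave.
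- **Poincaré and Lévy [15].** A mean-zero $K$-Lipschitz function $\zeta$ on the unit sphere of $\mathbb R^d$ satisfies $\mathbb E\zeta^2\le\mathbb E|\nabla\zeta|^2/(d-1)$ and $\mathbb P(|\zeta|>t)\le2e^{-c_0dt^2/K^2}$, for an absolute constant $c_0>0$.

We also use the reverse Minkowski inequality: $M_r$ is superadditive for $r\le1$.

## III. Theorems: LCR bounds VS from both sides

Write $q'=q/(q-1)$. Exponents at $q=\infty$ are defined as limits.

**Theorem 1.** *Let*

$$a(q)=\begin{cases}2,&q\le2,\\ q',&q\ge2,\end{cases}\qquad b(q)=\begin{cases}2/(q-1),&1<q\le2,\\2,&q\ge2.\end{cases}$$

*For every similarity matrix $Z$, of any rank, and every $p$,*

$$\mathrm{VS}_q(Z,p)\ge D_q(Z^{\circ a(q)},p)\ge D_q(Z,p)\qquad(-\infty\le q\le\infty),\tag{1}$$

$$\mathrm{VS}_q(Z,p)\le D_q(Z^{\circ b(q)},p)\qquad(1<q\le\infty).\tag{2}$$

*At no order can $a(q)$ be increased or $b(q)$ decreased. For $q\le1$, no finite exponent gives (2). For finite $q$, we have $\mathrm{VS}_q=D_q$ if and only if every entry of $Z$ is 0 or 1.*

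**Theorem 2.** *For $1<q\le\infty$ and all $Z,p$,*

$$\mathrm{VS}_q\le D_q^{\,c(q)},\qquad c(q)=\max\Big\{\frac q{q-1},\frac{2q}{q+1}\Big\}.$$

*No smaller exponent works, even with a constant prefactor. For $q\le1$, $\mathrm{VS}_q$ can tend to infinity while $D_q$ stays bounded.*

Our main result concerns points $x_1,\dots,x_n\in\mathbb R^d$ with $Z_{ij}=e^{-k|x_i-x_j|}$. Let $C_d(q)$ be the supremum of $\mathrm{VS}_q/D_q$ over all $n$, all such points, all $p$ and all $k>0$. For finite $q>d/(d+1)$, put $\nu=(q(d+1)-d)/2$ and

$$S_d(q)=\left(\frac{\mathrm B(\nu,d/2)}{\mathrm B(1/2,d/2)}\right)^{\frac1{1-q}},\qquad S_d(1)=\exp\Big(\tfrac{d+1}2\big[\psi(\tfrac{d+1}2)-\psi(\tfrac12)\big]\Big),$$

where $\mathrm B$ and $\psi$ are the beta and digamma functions.

**Theorem 3.** *The constant $C_d(q)$ is finite if and only if $q>d/(d+1)$. Moreover:*

1. *For $d/(d+1)<q\le1$, we have $S_d(q)\le C_d(q)\le15\,S_d(q)$.*
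2. *As $d\to\infty$, we have $C_d(1)\sim S_d(1)\sim(2e^\gamma d)^{(d+1)/2}$.*
3. *For $1<q<\infty$, we have $S_d(q)\le C_d(q)\le(2b(q)+1)^d$. Also $C_d(2)=2^d$.*

This section proves the inequalities that hold for all datasets. Section IV gives the examples showing sharpness, including all lower bounds on $C_d(q)$. Appendix A proves Theorem 3(2).

### A. Arbitrary similarity matrices

Choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=Z_{ij}$, and put $\rho=\sum_ip_iv_iv_i^*$. The nonzero eigenvalues of $\rho$ are the $\lambda_j$, and its range contains every $v_i$.

**Lemma 1.** *For $q\le2$, we have $\mathrm{VS}_q\ge D_q(Z^{\circ2},p)$. The reverse holds for $q\ge2$.*

*Proof.* Let $(y_j)$ be an orthonormal eigenbasis of the range of $\rho$. Given $I=i$, choose $J=j$ with probability $|\langle v_i,y_j\rangle|^2$, and put $\Lambda=\lambda_J$. Then $\mathbb P(J=j)=\lambda_j$, so $\mathrm{VS}_q=1/M_{q-1}(\Lambda)$. Also

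$$\mathbb E[\Lambda\mid I=i]=\langle v_i,\rho v_i\rangle=(Z^{\circ2}p)_i.$$

Jensen's inequality gives $M_r(\Lambda)\le M_r(\mathbb E[\Lambda\mid I])$ for $r\le1$, and the reverse for $r\ge1$. ∎

**Lemma 2.** *For $0<\theta\le1$, we have $\langle v_i,\rho^\theta v_i\rangle\ge(Z^{\circ2/\theta}p)_i^\theta$.*

*Proof.* Put $m=(Z^{\circ2/\theta}p)_i$ and $\pi_j=p_jZ_{ij}^{2/\theta}/m$, so that $\sum_j\pi_j=1$. Summing over $\pi_j>0$, Löwner's theorem gives

$$\rho^\theta\succeq\Big(\sum_j\pi_j\frac{p_j}{\pi_j}v_jv_j^*\Big)^\theta\succeq\sum_j\pi_j^{1-\theta}p_j^\theta\,v_jv_j^*.$$

The quadratic form of the right side at $v_i$ is $m^{\theta-1}\sum_jp_jZ_{ij}^{2/\theta}=m^\theta$. ∎

*Proof of Theorem 1, apart from sharpness.* The second inequality in (1) holds because $a(q)\ge1$.

**Case 1: $q\le2$.** Lemma 1 gives (1). For $1<q\le2$, insert Lemma 2 with $\theta=q-1$ into $\operatorname{tr}\rho^q=\sum_ip_i\langle v_i,\rho^{q-1}v_i\rangle$. Raising to the negative power $1/(1-q)$ gives (2).

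**Case 2: $q\ge2$.** Lemma 1 gives (2). Inequality (1) is Russo's inequality raised to the power $1/(1-q)$, and $q=\infty$ follows by taking limits.

**Equality.** For finite $q$, we have $a(q)>1$ and $M_{q-1}$ is strictly monotone. Any entry in $(0,1)$ therefore makes the second inequality in (1) strict. If all entries are 0 or 1, any two of the $v_i$ are equal or orthogonal. Then $\rho v_i=(Zp)_iv_i$, so $\Lambda=(Zp)_I$ and $\mathrm{VS}_q=D_q$. ∎

*Proof of Theorem 2, apart from sharpness.* Let $\lambda=\max_j\lambda_j$ and $u=Zp$. Applying the matrix $(\sqrt{p_i}Z_{ij}\sqrt{p_j})$ to the unit vector $(\sqrt{p_j})$ shows that $\sum_ip_iu_i^2\le\lambda^2$ and $p^\top Zp\le\lambda$. Hence also

$$u_i=\Big\langle v_i,\sum_jp_jv_j\Big\rangle\le(p^\top Zp)^{1/2}\le\lambda^{1/2}.$$

For $1<q\le3$, we get $1/D_q\le M_2(u_I)\le\lambda$. For $q\ge3$, we get $\sum_ip_iu_i^{q-1}\le\lambda^{2+(q-3)/2}$, so $1/D_q\le\lambda^{(q+1)/(2q-2)}$. In each case, combine this with $\mathrm{VS}_q\le\lambda^{-q'}$. ∎

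### B. Euclidean similarity

Rescaling the points, we may take $k=1$. Put $A=\int e^{-|x|}dx$. The Fourier transform of $e^{-|x|}$ is the probability density

$$w(\xi)=A\beta^{(d+1)/2},\qquad\beta=(1+|2\pi\xi|^2)^{-1}.$$

Thus $\int w^q<\infty$ exactly when $q>d/(d+1)$. In that case, polar coordinates show that $\beta$ has law $\mathrm{Beta}(\nu,d/2)$ under $w^q/\int w^q$. Computing the moments of $\beta$ under $w$ gives

$$S_d(q)=A\,N_q(w).\tag{3}$$

From here through Lemma 5, assume $d/(d+1)<q\le1$ and put $\tau=(1-q)/q$. Define the real radial function $\phi$ by $\hat\phi=(w^q/\int w^q)^{1/2}$. Let $X=x_I$, let $Y$ be independent of $X$ with density $\phi^2$, and let $f$ be the density of $X+Y$.

We need two moments of $Y$. Put $\alpha=q(d+1)/2=\nu+d/2$. Differentiating in the variable $2\pi\xi$ gives

$$|\nabla\hat\phi|^2=\alpha^2\beta(1-\beta)\hat\phi^2,\qquad\Delta\hat\phi=\alpha\beta\big[(\alpha+2)(1-\beta)-d\big]\hat\phi.$$

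Plancherel's theorem and $\nu\le1/2$ now give

$$\sigma^2:=\mathbb E|Y|^2=\frac{\alpha\nu d}{2(\alpha+1)}\le\frac d4,\qquad\mathbb E|Y|^4=O(d^4\,\mathbb E\beta^2)=O(d^2).\tag{4}$$

**Lemma 3.** $\mathrm{VS}_q\le N_q(w)N_q(f)$.

*Proof.* Realize the $v_i$ in $L^2(\mathbb R^d)$ by $\hat v_i=e^{-2\pi ix_i\cdot\xi}\sqrt w$.

For $q=1$, the position and frequency densities of $\rho$ are $f$ and $w$, and the claim is the Frank–Lieb inequality. Its hypotheses hold because $w$ is bounded and $\phi\in H^{1/4}\subset L^{2+\varepsilon}$ for some $\varepsilon>0$.

For $q<1$, we may assume $\int f^q<\infty$. Define $T:\mathbb C^n\to L^2$ by $T\mathbf e_i=\sqrt{p_i}\,v_i$, so that $\rho=TT^*$. Then $T=T_1T_2$, where

$$T_2\mathbf e_i=\Big(p_i\int w^q\Big)^{1/2}f^{-(1-q)/2}\phi(\cdot-x_i),$$

and $T_1$ is multiplication by $f^{(1-q)/2}$ followed by the Fourier multiplier $w^{(1-q)/2}$. Since $q>1/2$, the number $r=2q/(1-q)$ exceeds 2. Kato–Seiler–Simon and a direct computation give, respectively,

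$$\|T_1\|_r^r\le\int w^q\int f^q,\qquad\|T_2\|_2^2=\int w^q\int f^q.$$

As $1/r+1/2=1/(2q)$, Hölder's inequality yields $\operatorname{tr}\rho^q=\|T\|_{2q}^{2q}\le\int w^q\int f^q$. ∎

**Lemma 4.** *Let $L>0$ be bounded and integrable, with $M_{-\tau}(L(z+Y))\ge e^{-q|z|}$ for all $z$. Then $N_q(f)\le D_q\int L$.*

*Proof.* Put $u=Zp$ and $F=\sum_jp_ju_j^{q-1}L(\cdot-x_j)$. The triangle inequality gives $u_j\le u_i/Z_{ij}$. By superadditivity,

$$M_{-\tau}(F(x_i+Y))\ge\sum_jp_ju_j^{q-1}Z_{ij}^q\ge u_i^{q-1}\sum_jp_jZ_{ij}=u_i^q.$$

For $q<1$, it follows that $\int fF^{-\tau}\le\sum_ip_iu_i^{q-1}=D_q^{1-q}$. Also $\int F=D_q^{1-q}\int L$. Hölder's inequality gives

$$\int f^q\le\Big(\int fF^{-\tau}\Big)^q\Big(\int F\Big)^{1-q}\le\Big(D_q\int L\Big)^{1-q}.$$

For $q=1$, use instead $h(f)\le-\int f\log F+\log\int F\le\log D_1+\log\int L$. ∎

**Lemma 5.** *There is such an $L$ with $\int L\le15A$. For $q=1$, there is one with $\int L\le\min\{3,e^\sigma\}A$.*

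*Proof.* Put $\theta=1-q$ and

$$L_0(z)=\begin{cases}e^{-q|z|},&\theta|z|\le1,\\ \big(e(1+\theta^2|z|^2)/2\big)^{-1/\tau},&\theta|z|>1.\end{cases}$$

For $q<1$, regard $L_0^{-\tau}$ as a function of $y=|z|^2$. It follows $e^{\theta\sqrt y}$ up to the inflection point $y=\theta^{-2}$, and then follows the tangent line. It is therefore concave and at most $e^{\theta\sqrt y}$. For $q=1$, the function $-\log L_0=\sqrt y$ is concave. In both cases Jensen's inequality gives, for $s>0$,

$$M_{-\tau}\big(L_0(s(z+Y))\big)\ge\exp\big(-qs\sqrt{|z|^2+\sigma^2}\big).\tag{5}$$

In particular, $e^\sigma L_0$ satisfies the hypothesis of Lemma 4.

We claim that $L(z)=eL_0(z)+\mathbf 1_{d\ge5}\,e^dL_0(4z)$ does too. If $\sigma^2\le2|z|+1$, the square root in (5) is at most $|z|+1$, and the first term suffices. Otherwise $\sigma^2>1$, so $d\ge5$ by (4). The square root is then at most $(\sigma^2+1)/2\le d/4$, and the second term suffices. Furthermore,

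$$\int L\le\big(e+(e/4)^5\big)\int L_0<2.87\int L_0.$$

For $q=1$, we have $\int L_0=A$ and are done.

For $q<1$, the region $\theta|z|\le1$ contributes at most $q^{-d}A\le eA$ to $\int L_0$. Put $\mu=1/\tau>d$, so that $\theta=1/(\mu+1)$. The remaining region contributes

$$\frac{A(\mu+1)^de^{-\mu}}{\Gamma(d)}\int_1^\infty s^{d-1}\Big(\frac{1+s^2}2\Big)^{-\mu}ds\le\frac{Ae\,(d/e)^d}{\Gamma(d)}\int_0^\infty\frac{dt}{\cosh^dt}.$$

Here we replaced $\mu$ by $d$, which increases both factors, and substituted $s=e^t$. Since $\cosh^dt\ge1+dt^2/2$ and $\Gamma(d)\ge\sqrt{2\pi/d}\,(d/e)^d$, this is at most $Ae\sqrt\pi/2$. Finally, $2.87\,e(1+\sqrt\pi/2)<15$. ∎

**Lemma 6.** *For $1<q\le\infty$ and $s\ge1$, we have $D_q(Z^{\circ s},p)\le(2s+1)^dD_q(Z,p)$.*

*Proof.* Put $K=(2s+1)^d$, $g(z)=\sum_jp_je^{-s|z-x_j|}$ and $g_j=g(x_j)$. Since $g_j\ge e^{-s|z-x_j|}g(z)$,

$$\sum_jp_je^{-2s|z-x_j|}/g_j\le1.$$

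Multiply by $e^{-|z-x_i|}$, use $e^{-|z-x_i|}\ge Z_{ij}e^{-|z-x_j|}$ on the left, and integrate in $z$. This gives $\sum_jp_jZ_{ij}/g_j\le K$.

Let $r=q-1$ be finite and let $u=Zp$. The symmetry of $Z$ and the inequality $(g_i^r-g_j^r)(g_j^{-1}-g_i^{-1})\ge0$ give

$$\sum_ip_iu_ig_i^{r-1}\le\sum_{i,j}p_ip_jZ_{ij}\frac{g_i^r}{g_j}\le K\sum_ip_ig_i^r.\tag{6}$$

If $r\le1$, apply Hölder's inequality to $u_i^r=(u_ig_i^{r-1})^r(g_i^r)^{1-r}$ and use (6). If $r>1$, Hölder's inequality gives $u_i^r\le K^{r-1}\sum_jp_jZ_{ij}g_j^{r-1}$; average over $i$ and use (6). Either way, $\sum_ip_iu_i^r\le K^r\sum_ip_ig_i^r$, which is the claim. The case $q=\infty$ is a limit. ∎

*Proof of the upper bounds in Theorem 3(1) and 3(3).*

**Case 1: $d/(d+1)<q\le1$.** Lemmas 3–5 and (3) give $\mathrm{VS}_q\le15\,S_d(q)D_q$.

**Case 2: $1<q\le\infty$.** Combine (2) with Lemma 6 at $s=b(q)$.

**Case 3: $q=2$.** Let $\hat p(\xi)=\sum_jp_je^{-2\pi ix_j\cdot\xi}$. Since $w(\xi/2)\ge w(\xi)$,

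$$\frac1{\mathrm{VS}_2}=\int2^{-d}w(\xi/2)|\hat p|^2\ge2^{-d}\int w|\hat p|^2=\frac{2^{-d}}{D_2}.$$

By (3) and Plancherel's theorem, $S_d(2)=A/\int e^{-2|x|}dx=2^d$. ∎

## IV. Tests of sharpness

### A. The exponents in Theorem 1

Give equal weight to the $\binom m2$ vectors $(\mathbf e_j+\mathbf e_l)/\sqrt2$, $j<l$, in $\mathbb R^m$. The least eigenvalue of $\rho$ is $(m-2)/(m(m-1))$, so $\mathrm{VS}_q\le(1+o(1))m$ at every order. On the other hand,

$$D_q(Z^{\circ s},p)=\frac{\binom m2}{1+2(m-2)2^{-s}}\sim2^{s-2}m.$$

Hence no exponent $s>2$ is possible in (1).

Next take two elements with similarity $t\in(0,1)$ and weights $(1-\varepsilon,\varepsilon)$. The smaller eigenvalue is $\varepsilon(1-t^2)+O(\varepsilon^2)$. For $1<q<\infty$,

$$\sum_j\lambda_j^q-\sum_ip_i(Z^{\circ s}p)_i^{q-1}=\varepsilon G(t)+o(\varepsilon),\qquad G(t)=qt^2-(q-1)t^s-t^{s(q-1)}.$$

The lower bound with exponent $s$ requires $G\le0$ on $(0,1)$. As $G(1)=0$, this forces $G'(1)\ge0$, that is, $s\le q'$. The upper bound requires $G\ge0$. Letting $t\to0$ forces $s\ge2$ and $s(q-1)\ge2$.

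For $q=\infty$, consider $\max_j\lambda_j-\max_i(Z^{\circ s}p)_i$. It equals $\varepsilon(t^2-t^s)+o(\varepsilon)$, so (2) needs $s\ge2$. At $\varepsilon=1/2$ it equals $(t-t^s)/2$, so (1) needs $s\le1$.

### B. The exponent in Theorem 2

Let all off-diagonal entries of $Z$ equal $t\in(0,1)$, let $p$ be uniform, and let $n\to\infty$. One eigenvalue tends to $t$, and the others equal $(1-t)/n$. Thus

$$D_q(Z^{\circ s},p)\to t^{-s},\qquad\mathrm{VS}_q\to\begin{cases}t^{-q'},&q>1,\\ \infty,&q\le1.\end{cases}\tag{7}$$

This proves the assertions about $q\le1$ in Theorems 1 and 2. Letting $t\to0$ shows that the exponent in Theorem 2 must be at least $q'$.

Now give weight $t$ to $v_0=\mathbf e_0$, and weight $(1-t)/n$ to each $v_i=\sqrt t\,\mathbf e_0+\sqrt{1-t}\,\mathbf e_i$, $1\le i\le n$. For $q>1$, the difference $\rho-(2t-t^2)\mathbf e_0\mathbf e_0^*$ tends to zero in Schatten $q$-norm. Hence $\mathrm{VS}_q\to(2t-t^2)^{-q'}$. Since $(Zp)_0\ge\sqrt t$, we have $D_q\le t^{-(q+1)/(2q-2)}$. Letting $t\to0$ shows that the exponent must also be at least $2q/(q+1)$.

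### C. The constant in Theorem 3

For $0<q<\infty$, we use the standard convexity argument for Toeplitz matrices. Give equal weight to the $n=m^d$ points of $\delta\{1,\dots,m\}^d$. On the cube $Q=[-\frac1{2\delta},\frac1{2\delta}]^d$, define the probability density $w_\delta(\xi)=\sum_{l\in\mathbb Z^d}w(\xi+l/\delta)$.

Each unit eigenvector $y$ of $Z/n$ defines a probability density $\delta^d|\sum_jy_je^{2\pi i\delta j\cdot\xi}|^2$ on $Q$. Its eigenvalue is the mean of $w_\delta/(n\delta^d)$ under that density. Over an orthonormal eigenbasis, these densities sum to the constant $n\delta^d$. Jensen's inequality, applied to $x^q$ or to $x\log x$, therefore gives

$$\mathrm{VS}_q\ge n\delta^dN_q(w_\delta).$$

Put $A_\delta=\delta^d\sum_{j\in\mathbb Z^d}e^{-\delta|j|}$. The row sums of $Z$ lie in $[1,A_\delta\delta^{-d}]$, and all but $o(n)$ of them approach the upper endpoint as $m\to\infty$. So $D_q/n\to\delta^d/A_\delta$, and

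$$C_d(q)\ge A_\delta N_q(w_\delta).$$

Let $\delta\to0$ with $d$ fixed, so that $A_\delta\to A$. On $Q$ we have $0\le w_\delta-w=O(\delta^{d+1})$ and $\delta^{d+1}=O(w)$. For $q>d/(d+1)$, dominated convergence and (3) give $C_d(q)\ge S_d(q)$. For $0<q\le d/(d+1)$, we have $\int_Qw_\delta^q\ge\int_Qw^q\to\infty$, so $C_d(q)=\infty$.

For $q\le0$, let $n$ distinct points approach a common point. The matrix $Z$ has full rank because $w>0$. Thus $\mathrm{VS}_q\ge n$ while $D_q\to1$, and again $C_d(q)=\infty$.

## V. Discussion

### A. The effect of scaling

For $Z_{ij}=e^{-k|x_i-x_j|}$, replacing $Z$ by $Z^{\circ s}$ multiplies $k$ by $s$. Theorem 1 thus says that the standard Vendi score at scale $k$ is at least LCR at scale $2k$. This bound costs no more to compute than that of [1]. For general similarity matrices the gain can be arbitrarily large. In (7) with $q\ge2$, the earlier bound tends to $1/t$, whereas (1) tends to the exact value $t^{-q'}$.

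### B. The effect of dimension

For $d=2$ and $q=1$, we have $S_2(1)=e^3$ and $\sigma^2=3/10$. The second assertion of Lemma 5 gives

$$20<e^3\le C_2(1)\le e^{3+\sqrt{0.3}}<35.$$

The MNIST ratio in [1] is about 7.7. No planar dataset, of any size or at any scale, has ratio 35 or more.

## VI. Conclusion

For arbitrary similarities, VS and LCR are within a fixed power of each other exactly when $q>1$. For exponential similarity in $\mathbb R^d$, they are within a fixed factor exactly when $q>d/(d+1)$. We have determined that factor within an absolute constant for $q\le1$, asymptotically at $q=1$, and exactly at $q=2$. At the other orders above 1 our bounds on $C_d(q)$ do not match, and its precise growth in $d$ remains open.

## Appendix A: The leading constant at $q=1$

*Proof of Theorem 3(2).* The formula for $S_d(1)$ follows from $\psi(x)=\log x-1/(2x)+O(x^{-2})$ and $\psi(1/2)=-\gamma-\log4$. Since $C_d(1)\ge S_d(1)$, it remains to prove the following. Along any sequence of datasets with $d\to\infty$ and

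$$\mathcal E:=\log\frac{\mathrm{VS}_1}{S_d(1)D_1}\ge0,$$

we have $\mathcal E\to0$.

Write $Y=R\Theta$, with $\Theta$ uniform on the unit sphere and independent of $R=|Y|$. Write $\bar z=z/|z|$. Put $\kappa(z)=e^{-|z|}/A$ and $\eta=d^{-1/8}$, and define

$$L(z)=\kappa(z)+e^{-\eta^2d/4}(1+\eta)^d\kappa((1+\eta)z),$$

$$U=\sum_jp_j\kappa(\cdot-x_j),\qquad F=\sum_jp_jL(\cdot-x_j),\qquad V=-\log F.$$

Then $\int F=1+o(1)$, and $V$ is 2-Lipschitz and smooth away from the $x_j$. Let $\ell=V(X+Y)+\log U(X)$. Lemma 3 and (3) give

$$0\le\mathcal E\le h(f)+\mathbb E\log U(X)=\mathbb E\ell-\int f\log\frac fF\le\mathbb E\ell+o(1).\tag{8}$$

**Step 1: pointwise estimates.** If $|z|\le(1-\eta)d$, the second term of $L$ and the inequality $\log(1+\eta)\ge\eta-\eta^2/2$ give

$$L(z+y)\ge\kappa(z)\exp\big(d^{3/4}/4-2|y|\big).\tag{9}$$

If $|z|>(1-\eta)d$, the inequality $|z+y|\le|z|+\bar z\cdot y+|y|^2/(2|z|)$ gives

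$$L(z+y)\ge\kappa(z+y)\ge\kappa(z)\exp\Big(-\bar z\cdot y-\frac{|y|^2}{2(1-\eta)d}\Big).\tag{10}$$

We draw three consequences, for large $d$ and any fixed $t\ge1$.

First, note that $(2R-d^{3/4}/4)_+\le1024R^4d^{-9/4}$. Taking geometric means over $\Theta$ in (9) and (10), and using superadditivity of $M_0$, we obtain

$$\mathbb E[\ell\mid X,R]\le R^2/d+1024R^4d^{-9/4}.$$

By (4), for an absolute constant $C$,

$$\mathbb E\ell\le\tfrac14+o(1),\qquad\mathbb E[\ell;\,R>t\sqrt d]\le C/t^2+o(1).\tag{11}$$

Second, $\sqrt d\,\Theta_1$ tends in law to a standard normal and has uniformly sub-Gaussian tails. So $\mathbb E_\Theta e^{R\Theta_1}=(1+o(1))e^{R^2/(2d)}$, uniformly for $R\le t\sqrt d$. Taking arithmetic means in (9) and (10) gives, uniformly in $x$ and in such $R$,

$$\mathbb E_\Theta F(x+R\Theta)\ge(1-o(1))U(x).\tag{12}$$

Third, let $W,W_1,W_2,\dots$ have density $\kappa$ and be independent of each other and of $(X,Y)$. By the same averaging of (10), the density of $W+Y$ is at least $(1-1/(4t^2)-o(1))\kappa$ on $\{|z|>(1-\eta)d\}$. This set has $\kappa$-probability tending to 1, because $|W|$ has mean and variance $d$. As $t$ is arbitrary,

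$$d_{\mathrm{TV}}(W+Y,\,W)\to0.\tag{13}$$

**Step 2: the gradient of $V$ is small at $X'=X+Y$.** We use Le Cam's notion of contiguity. For two sequences of laws, write $P\triangleleft P'$ if events whose $P'$-probability tends to zero also have $P$-probability tending to zero. This relation is transitive. It is preserved by applying a common Markov kernel, and by perturbations that are $o(1)$ in total variation. It follows from bounded relative entropy, since

$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2.$$

By (8) and (11), $\int f\log(f/F)$ is bounded above. Hence $X'\triangleleft F/\int F$. The latter density is within $o(1)$ in total variation of the law of $X+W$, and so, by (13), of the law of $X'+W$. Thus $X'\triangleleft X'+W$. Iterating, for every fixed $m$,

$$(X',W_m)\ \triangleleft\ (X'+W_1+\dots+W_{m-1},\,W_m).\tag{14}$$

The Fourier transform of $\kappa$ shows that we may write $W_j=\sqrt{s_j}\,G_j$, with independent $s_j\sim\chi^2_{d+1}$ and standard Gaussian vectors $G_j$. Put $\Sigma=W_1+\dots+W_m$. Conditionally on the $s_j$,

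$$W_m=\frac{s_m}{s_1+\dots+s_m}\,\Sigma+G,$$

where $G$ is a centered isotropic Gaussian, independent of $(X',\Sigma)$, with coordinate variance at most $s_m$. In probability, we have $s_j/d\to1$, $|W_m|/d\to1$, $|\Sigma|/d\to\sqrt m$ and $G\cdot\nabla V(X'+\Sigma)/d\to0$. Since $|\nabla V|\le2$,

$$\mathbb P\big(|\bar W_m\cdot\nabla V(X'+\Sigma)|>3/\sqrt m\big)\to0.$$

By (14), the same holds with $X'+W_m$ in place of $X'+\Sigma$. As $m$ is arbitrary, $\bar W\cdot\nabla V(X+Y+W)\to0$ in probability. The directions of $W$ and $W+Y$ differ by $o(1)$ in probability. So (13) gives $\bar W\cdot\nabla V(X+W)\to0$ in probability.

Because $-\nabla\kappa(z)=\bar z\,\kappa(z)$ and the second term of $L$ has mass $o(1)$,

$$\int F|\nabla V|^2=-\int\nabla F\cdot\nabla V=\mathbb E\big[\bar W\cdot\nabla V(X+W)\big]+o(1)\to0.$$

Using $X'\triangleleft F/\int F$ and $|\nabla V|\le2$ once more, we conclude that

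$$\mathbb E|\nabla V(X+Y)|^2\to0.\tag{15}$$

**Step 3: averaging over the sphere.** Condition on $X$ and on a value $R\le t\sqrt d$. Put

$$\zeta(\Theta)=\mathbb E_\Theta V(X+R\Theta)-V(X+R\Theta).$$

By (12), $\mathbb E_\Theta\ell\le\log\mathbb E_\Theta e^\zeta+o(1)$, uniformly. The function $\zeta$ has mean zero and is $2t\sqrt d$-Lipschitz. The Poincaré and Lévy inequalities give

$$\log\mathbb E_\Theta e^\zeta\le\mathbb E_\Theta\big[|\zeta|e^{|\zeta|}\big]\le(\mathbb E_\Theta\zeta^2)^{1/2}(\mathbb E_\Theta e^{2|\zeta|})^{1/2}\le K_t\big(\mathbb E_\Theta|\nabla V(X+R\Theta)|^2\big)^{1/2},$$

where $K_t$ depends only on $t$. Averaging and using (15), we get $\mathbb E[\ell;\,R\le t\sqrt d]\le o(1)$. Together with (8) and (11), this gives $\limsup\mathcal E\le C/t^2$. Letting $t\to\infty$ completes the proof. ∎
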